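\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\supp}{supp}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}

\title{\LARGE \bf Pure Steady States of Non-Signalling Cascaded Quantum Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every pure Gaussian state is known to be the steady state of a cascade of
oscillators in which no oscillator influences another. This paper asks
which pure states such non-signalling cascades prepare when the
oscillators are replaced by arbitrary quantum systems with possibly
nonlinear couplings. We assume finitely many vacuum channels, no
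scattering, and a moment condition that is automatic for bounded
operators. We prove that if the steady state is unique and pure, then up
to local isometries it is a tensor product of a Gaussian state and
two-party states. The two-party factors that can occur are determined
exactly, and a cascade is constructed for every such product. In
particular, a pure state of finite-level systems prepared in this way
consists of entangled pairs only.
\end{abstract}

\section{INTRODUCTION}

Reservoir engineering prepares a quantum state by making it the unique
steady state of an open system~\cite{KBD08}. For linear systems, the
Hamiltonians and couplings that produce a given pure Gaussian state were
characterized in~\cite{KY12}. When the subsystems are far apart, it is
natural to link them only by fields that pass through them in
series~\cite{GJ09}.

Ma, Woolley, Petersen and Yamamoto~\cite{MWPY14,MWPY16} proved that a
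cascade of one-mode oscillators can generate every pure Gaussian state.
Their cascade has a special feature. A series connection normally induces
a Hamiltonian between any two subsystems, and in their construction all
these terms cancel. Consequently no oscillator influences another, the
order of the oscillators is irrelevant, and they nevertheless relax to an
arbitrarily prescribed pure Gaussian state. We call a cascade with this
feature \emph{non-signalling}. The feature depends only on the coupling
matrices, so it survives when the quadratures are replaced by any other
observables. Which pure states can be prepared in this way?

For two subsystems, Gaussian states play no special role. Two qubits can
be entangled by two-mode squeezed light~\cite{KC04,PSK04}, and the steady
state found by Kraus and Cirac~\cite{KC04} is pure. General two-party
constructions were given by Stannigel, Rabl and Zoller~\cite{SRZ12} and by
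Pocklington and Clerk~\cite{PC24}, who also showed that maximally
entangled states cannot be reached. Pure multipartite steady states of
qubit cascades were found in~\cite{SRZ12,AZMR23}, but in those networks
upstream qubits drive downstream ones. To our knowledge, the
non-signalling case with three or more subsystems has not been classified.

We give the classification for finitely many vacuum channels without
scattering, under the regularity condition of Section~II-A. The subsystems
may have finite or infinite dimension. Up to local isometries, the states
generated are exactly the products of one pure Gaussian state with
two-party states whose Schmidt coefficients satisfy an explicit condition.
Thus nonlinear couplings add only entangled pairs to the states obtained
in~\cite{MWPY14}. The main step is a rigidity theorem for nullifier
equations. It implies that observables which link three or more subsystems
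must obey the canonical commutation relations, although no commutation
relations are assumed.

\textit{Notation:} The adjoint of an operator on the subsystems is $a^*$.
For matrices, and for maps between the auxiliary spaces of Section~II-C,
the adjoint is $K^\dagger$. We write $\bar K$ for the entrywise conjugate
and $K^\top$ for the transpose. Inner products are antilinear in the first
argument, and $\omega(u,v)=\im\langle u,v\rangle$. If $d$ belongs to one
tensor factor, $\langle d|\chi$ is the partial inner product with $\chi$.

\section{Preliminaries}

We first fix the model. We then develop two tools: an algebra of ladder
operators attached to a pure state, and the linear algebra of commuting
families of quadratures.

\subsection{Non-Signalling Cascades}

Site $j\in\{1,\dots,n\}$ has a separable Hilbert space $\h_j$ and an SLH
model $G_j=(I_m,L_j,H_j)$ with $m<\infty$ channels. The Hamiltonian $H_j$
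is self-adjoint, and
\[
L_j=K_jx_j,\qquad K_j\in\mathbb{C}^{m\times r_j},
\]
where $x_j$ is a column of finitely many self-adjoint operators
$x_{j\mu}$ on $\h_j$. Every bounded coupling vector has this form. Linear
couplings correspond to $x_j=(q_j,p_j)^\top$. By the series
product~\cite{GJ09}, $G_n\lhd\cdots\lhd G_1$ has
\[
L=\sum_jL_j,\qquad
H=\sum_jH_j+\sum_{j>k}x_j^\top\im(K_j^\dagger K_k)x_k .
\]
The cascade is \emph{non-signalling} if
\begin{equation}\label{NS}
\im(K_j^\dagger K_k)=0\qquad(j\ne k).
\end{equation}
With vacuum inputs, the master equation on $\h=\bigotimes_j\h_j$ is
\begin{equation}\label{ME}
\dot\rho=F\rho+\rho F^*+\sum_\alpha L^\alpha\rho L^{\alpha*},
\end{equation}
where $L^\alpha$ are the entries of $L$ and
$F=-iH-\frac12\sum_\alpha L^{\alpha*}L^\alpha$. Under~\eqref{NS}, the
terms involving site $j$ in the Heisenberg equation of an observable $X$
at site $k\neq j$ add up to
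$\frac12\sum_\alpha[X,L_j^{\alpha*}L_k^\alpha-L_k^{\alpha*}L_j^\alpha]=0$.
This explains the name.

A vector is \emph{regular} if it lies in the domains of all $H_j$ and all
products $x_{j\mu}x_{j\nu}$. On regular vectors $F$ is defined term by
term. A \emph{regular steady state} is a finite-rank density operator
whose range consists of regular vectors and for which the right side
of~\eqref{ME} vanishes. The cascade \emph{generates} a unit vector $\psi$
if $|\psi\rangle\langle\psi|$ is a regular steady state and there is no
other.

This is a weak notion of preparation. Suppose that~\eqref{ME} defines a
semigroup whose generator acts by that formula on such finite-rank
operators, as it does for the bounded and linear models constructed below
(cf.~\cite{D77}). Then a regular $\psi$ that is the unique stationary
state is generated in our sense.

\subsection{Ladder Operators}

Fix a unit vector $\psi\in\h$ with reduced states $\rho_j$. Let $\D_j$ be
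the algebraic span of the eigenvectors of $\rho_j$ with positive
eigenvalues. When a site $j$ is fixed, we write the Schmidt decomposition
between $j$ and the other sites as
$\psi=\sum_s\sqrt{p_s}\,|s\rangle\otimes f_s$, with $p_s>0$.

A \emph{ladder operator of ratio} $\lambda>0$ is a linear map
$a:\D_j\to\D_j$ with $\rho_ja=\lambda a\rho_j$. The eigenspaces in $\D_j$
are finite-dimensional, so $a$ has an adjoint $a^*$ on $\D_j$, of ratio
$1/\lambda$. Let $\mathcal{A}_j$ be the $*$-algebra spanned by the ladder
operators. These algebras act by duality on the antilinear functionals on
the algebraic product $\bigotimes_j\D_j$. Since $\psi$ is such a
functional, any product of their elements may be applied to it. For
$a\in\mathcal{A}_j$, we have $a\psi=0$ only if $a=0$, and $a\psi\in\h$
exactly when $\tr(\rho_ja^*a)<\infty$.

Let $\mathcal{B}_j$ be the span of the ladder operators with
$\tr[\rho_j(a^*a)^2]<\infty$. It is closed under adjoints. If $a,b$ are
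such ladder operators and $b$ has ratio $\lambda$, then
\[
\tr(\rho_jb^*a^*ab)=\lambda^{-1}\tr(\rho_j\,bb^*\,a^*a)<\infty
\]
by the Cauchy--Schwarz inequality. Hence $a\psi,ab\psi\in\h$ for all
$a,b\in\mathcal{B}_j$.

Let $\mathcal{V}_j$ be the closure of the real space of vectors $a\psi$
with $a$ bounded and self-adjoint on $\h_j$. Inner products between
$\mathcal{V}_j$ and $\mathcal{V}_k$ are real for $j\ne k$. By truncation,
$\mathcal{V}_j$ contains $x\psi$ if $x$ is self-adjoint on $\h_j$ with
$\psi$ in its domain, and also if $x=x^*\in\mathcal{A}_j$ and
$x\psi\in\h$. In both cases $x$ is defined on $\D_j$ and
\begin{equation}\label{xpsi}
x\psi=\sum_t\sqrt{p_t}\,x|t\rangle\otimes f_t .
\end{equation}

Finally, let $\Gamma$ be the group of tuples
$\gamma=(\gamma_1,\dots,\gamma_n)$ of unitaries on the spaces
$\supp\rho_j$ whose tensor product fixes $\psi$. Each $\gamma_j$ commutes
with $\rho_j$. Thus $\Gamma$ is a closed subgroup of a product of
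finite-dimensional unitary groups, and is compact. Conjugation by
$\gamma_j$ preserves $\mathcal{B}_j$ and the ratios.

The next lemma is analogous to the decomposition of a generator with
detailed balance into Bohr frequencies~\cite{A76}. Its two-party
ingredient~\eqref{mirror0} underlies the constructions
in~\cite{SRZ12,PC24}.

\begin{lem}\label{ladder}
Let the $K_j$ satisfy~\eqref{NS}, and let each have
$\mathbb{R}$-independent columns. Let $x_j$ be columns of symmetric
operators $\D_j\to\h_j$ whose vectors~\eqref{xpsi} lie in $\mathcal{V}_j$,
and suppose $\sum_jK_jx_j\psi=0$. Let $y_j$ be the compression of $x_j$ to
$\supp\rho_j$, and put $M_j=K_j^\dagger K_j$.

(a) On $\D_j$ we have $K_jx_j=K_jy_j$, and $y_{j\mu}\in\mathcal{A}_j$.

(b) The ladder components of $y_{j\mu}$ are linear combinations of the
entries of $K_jy_j$. Their ratios belong to the finite set of roots of
$\det(M_j-\lambda\bar M_j)$.

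(c) If single operators $Z_j$ of the same kind satisfy $\sum_jZ_j\psi=0$,
then each $Z_j$ is a ladder operator of ratio $1$, and
$(e^{itZ_j})_j\in\Gamma$ for real $t$.
\end{lem}

\begin{proof}
For $v\in\mathbb{R}^{r_j}$ put $z=v^\top M_jx_j$. Multiplying the
hypothesis by $(K_jv)^\dagger$ and using~\eqref{NS} gives
$z\psi\in\sum_{k\ne j}\mathcal{V}_k$. Every vector $\chi$ in this sum is
supported in $\supp\rho_j$ at site $j$, and the matrix
$p_s^{-1/2}\langle s\otimes f_t,\chi\rangle$ is Hermitian. Both facts are
clear for bounded self-adjoint operators applied to $\psi$, and they pass
to limits. Therefore $z\D_j\subset\supp\rho_j$ and
\begin{equation}\label{mirror0}
p_t\langle s|z|t\rangle=p_s\overline{\langle t|z|s\rangle}.
\end{equation}
Since $\ker M_j=\ker K_j$, the inclusion gives $K_jx_j=K_jy_j$.

Put $X_{st}=\langle s|x_j|t\rangle\in\mathbb{C}^{r_j}$ and
$\lambda=p_s/p_t$. Then~\eqref{mirror0} says
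$(M_j-\lambda\bar M_j)X_{st}=0$. The matrix $N=M_j+\bar M_j$ is positive
definite, so the determinant in (b) is a nonzero polynomial. Only finitely
many ratios occur, which completes (a). Moreover,
\[
N^{-1}M_jX_{st}=\tfrac{\lambda}{1+\lambda}X_{st}.
\]
The component of $y_j$ of ratio $\lambda$ is therefore $g(N^{-1}M_j)y_j$
for an interpolating polynomial $g$ with $g(0)=0$. This proves (b).

For (c), take $m=1$ and $K_j=1$. The only ratio is $1$. The operator
$\sum_jZ_j$ preserves each tensor product of eigenspaces and annihilates
the component of $\psi$ in it. Its exponential therefore fixes $\psi$.
\end{proof}

We call the operators $\sum_jZ_j$ in (c) \emph{symmetry generators}.

\subsection{Configurations of Real Subspaces}

A \emph{configuration} is a finite-dimensional complex Hilbert space $A$
with real subspaces $A_1,\dots,A_n$ such that $\omega(A_j,A_k)=0$ for
$j\ne k$. Its \emph{support} is $\{j:A_j\ne0\}$. It is \emph{separating}
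if $A_j\cap iA_j=0$ for all $j$. It is \emph{pure} if it is separating and
$A=\sum_jA_j$. In a pure configuration the sum is direct, $\omega$ is
nondegenerate on each $A_j$, and $A_j$ is the $\omega$-complement of
$\sum_{k\ne j}A_k$. The support of a nonzero pure configuration has at
least two elements.

The product $A\otimes B$ is a configuration, whose $j$th subspace
$A_j\otimes B_j$ is the real span of the elementary tensors. It is
separating if $A$ and $B$ are. Finitely many vectors $a\psi\in\h$, with
$a=a^*$ in the algebras $\mathcal{A}_j$, span a separating configuration.

A \emph{morphism} is a complex-linear map $\phi:A\to B$ with
$\phi A_j\subset B_j$ and $\phi^\dagger B_j\subset A_j$. If $A$ is pure,
the second condition follows from the first by taking
$\omega$-complements. A \emph{summand} is a complex subspace $P$ whose
orthogonal projection is a morphism. It is given the subspaces
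$P\cap A_j$. The eigenspaces of $\phi^\dagger\phi$ and the ranges of
$\phi$ and $\phi^\dagger$ are summands, since their projections are real
polynomials in $\phi^\dagger\phi$ or $\phi\phi^\dagger$.

A nonzero pure configuration without nontrivial summands is
\emph{irreducible}. Every pure configuration is an orthogonal sum of
irreducible ones. A morphism defined on an irreducible configuration is a
multiple of an isometry, so it is zero or injective.

\begin{lem}\label{relation}
Let $A,B$ be configurations, with $B$ separating. Suppose that
$\xi_{j\mu}\in A_j$ and $\eta_{j\mu}\in B_j$ satisfy
$\sum_{j,\mu}\xi_{j\mu}\otimes\eta_{j\mu}=0$. Then
\[
\phi(v)=\sum_{j,\mu}\omega(v,\xi_{j\mu})\eta_{j\mu}
\]
is a morphism, with
$\phi^\dagger(w)=-\sum_{j,\mu}\omega(w,\eta_{j\mu})\xi_{j\mu}$. The
summands $\ran\phi$ and $\ran\phi^\dagger$ are pure.
\end{lem}

\begin{proof}
Since $\langle v,\xi\rangle=-\omega(iv,\xi)+i\omega(v,\xi)$, contracting
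the relation with $v$ gives $\phi(iv)=i\phi(v)$. The formula for
$\phi^\dagger$ follows from $\omega(w,\phi v)=\omega(\phi^\dagger w,v)$.
Both maps respect the sites, because different sites are
$\omega$-orthogonal.

The range of $\phi$ lies in $\sum_jB_j$, and the projection onto it
preserves each $B_j$. Hence $\ran\phi=\sum_j(B_j\cap\ran\phi)$. The same
argument applies to $\ran\phi^\dagger$, which is separating because $\phi$
maps it injectively into $B$.
\end{proof}

We also use the modular operators of real subspaces~\cite{RvD77}. In a
separating configuration let $E_j=A_j+iA_j$, with orthogonal projection
$e_j$. Define $S_j(u+iv)=u-iv$ for $u,v\in A_j$, and let
$S_j=J_j\Delta_j^{1/2}$ be its polar decomposition on $E_j$. Then
$\Delta_j>0$, and $J_j$ is an antiunitary involution that commutes with
$\Delta_j^{it}$. We extend $S_j$, $J_j$ and $\Delta_j^{it}$ by zero on
$E_j^\perp$. Because inner products between different sites are real,
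\begin{equation}\label{flip}
\langle u,v\rangle=\langle S_kv,S_ju\rangle,
\qquad u\in E_j,\ v\in E_k,\ j\ne k .
\end{equation}

A \emph{word} $w$ is a finite product of the symbols $e_j$, $J_j$ and
$\Delta_j^{it}$. It defines a linear or antilinear contraction $w_A$ on
every separating configuration $A$. A morphism and its adjoint intertwine
the $S_j$, so a morphism intertwines every word. Also, $S_j$ on
$A\otimes B$ equals $S_j\otimes S_j$, and hence
$w_{A\otimes B}=w_A\otimes w_B$.

\section{Main Result}

Call a two-party pure state with nonzero Schmidt coefficients $\sigma_s$
\emph{admissible} if the following conditions hold.
\begin{itemize}
\item[(A1)] If there is more than one coefficient, they are not all equal.
\item[(A2)] There is a finite set $\Lambda$ such that any two coefficients
are joined by a finite chain of coefficients whose consecutive ratios lie
in $\Lambda$.
\end{itemize}
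Condition (A2) is automatic for finite Schmidt rank.

\begin{thm}\label{main}
(i) Suppose that a non-signalling cascade generates $\psi$, in the sense
of Section~II-A. Then there are integers $d_j\ge0$ and unitary
identifications
\begin{equation}\label{spaces}
\supp\rho_j\cong L^2(\mathbb{R}^{d_j})\otimes\bigotimes_{k\ne j}\h_{jk}
\end{equation}
under which
\begin{equation}\label{form}
\psi=\psi_G\otimes\bigotimes_{j<k}\psi_{jk}.
\end{equation}
Here $\psi_G$ is a pure Gaussian state with $d_j$ modes at site $j$, and
each $\psi_{jk}\in\h_{jk}\otimes\h_{kj}$ is admissible.

(ii) Conversely, let $\psi$ have the form~\eqref{form}, with $\h_{jk}$ and
$\h_{kj}$ the supports of the reduced states of $\psi_{jk}$. Then a
non-signalling cascade with all $H_j=0$, on the spaces on the right
of~\eqref{spaces}, generates $\psi$. Every initial state of this cascade
converges to $\psi$ in trace norm.
\end{thm}

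\begin{cor}\label{finite}
Suppose that a non-signalling cascade generates $\psi$. If all $\rho_j$
have finite rank, then $\psi$ is a product of two-party states, up to
local isometries. If all $\rho_j$ have rank at most three, then $\psi$ is
a product of states of single sites and of disjoint pairs of sites.
\end{cor}

The corollary follows by counting dimensions in~\eqref{spaces}. We prove
the theorem in the next three subsections.

\subsection{Rigidity of Nullifier Equations}

The difference between two sites and three comes from the following
lemma.

\begin{lem}\label{cubic}
Let $R,R',R''$ be irreducible. Suppose that
$h_j\in R_j\otimes R'_j\otimes R''_j$ are not all zero and that
$\sum_jh_j=0$. Then the support of $R$ has exactly two elements.
\end{lem}

\begin{proof}
\emph{Step 1: every word has norm $0$ or $1$ on $R$.}
Lemma~\ref{relation} gives a morphism $R\to R'\otimes R''$. It is nonzero
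because $\omega$ is nondegenerate on each $R_j$, so it is a nonzero
multiple of an isometry. Hence
\[
\|w_R\|\le\|w_{R'}\|\,\|w_{R''}\|
\]
for every word $w$. The same holds with the three spaces permuted. All
three norms are at most $1$. Applying the inequality to the largest shows
that they are all $0$ or all $1$.

\emph{Step 2: an orthogonality relation.}
For $k\ne j$ let $U_{jk}\subset E_j$ be the span of the spaces
$\Delta_j^{it}E_k$, $t\in\mathbb{R}$. It contains $e_jE_k$.
By~\eqref{flip}, $S_j^\dagger e_jv=e_jS_kv$ for $v\in E_k$. Since
$J_j=\Delta_j^{-1/2}S_j^\dagger$, it follows that $U_{jk}$ is invariant
under $J_j$ as well as $\Delta_j$. We claim that
\begin{equation}\label{orth}
U_{jk}\perp U_{jl}\qquad\text{for distinct }j,k,l .
\end{equation}

Consider the words
\[
P_t=\Delta_j^{it}e_k\Delta_j^{-it},\qquad
P'_t=\Delta_j^{it}J_je_lJ_j\Delta_j^{-it}.
\]
They are positive contractions. Their ranges span $U_{jk}$ and
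$J_jU_{jl}=U_{jl}$, respectively. If~\eqref{orth} fails, there are $s,t$
with $(P'_s)^rP_t^r\ne0$ for every $r\ge1$. The norm of
\[
P'_{s_1}\cdots P'_{s_r}P_{t_1}\cdots P_{t_r}
\]
is continuous in the $2r$ parameters. By Step~1 it is identically $1$.

In finite dimension, a product of positive contractions has norm $1$ only
if the factors have a common nonzero fixed vector. Thus every finite
subfamily of the $P_t$ and $P'_t$ has one, and by finite dimension so does
the whole family. The common fixed space lies in $E_j$ and is invariant
under $\Delta_j^{it}$. It therefore contains a unit vector $u$ with
$\Delta_ju=\lambda u$.

From $P_0u=u$ we get $u\in E_j\cap E_k$. From $P'_0u=u$ we get
$u':=S_ju=\lambda^{1/2}J_ju\in E_j\cap E_l$. Apply~\eqref{flip} to the
pairs $(j,k)$, $(k,l)$ and $(l,j)$ in turn:
\[
1=\langle u,u\rangle=\langle S_ku,u'\rangle
=\langle S_lu',u\rangle=\langle u',u'\rangle=\lambda .
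\]
Hence $\langle v,u\rangle=\langle v,S_j^\dagger S_ju\rangle
=\langle u',v\rangle$ for every $v\in R_j$. The vectors $u+u'$ and
$i(u-u')$ of $R_j$ are then $\omega$-orthogonal to $R_j$. By nondegeneracy
both vanish, which is impossible. This proves~\eqref{orth}.

\emph{Step 3: decomposition into pairs.}
The orthogonal complement of $\sum_kU_{jk}$ in $E_j$ is $S_j$-invariant,
so it is spanned by vectors $v\in R_j$. Such a $v$ is orthogonal to $E_k$
for all $k\ne j$. Then $iv$ is $\omega$-orthogonal to these $R_k$, so
$iv\in R_j$ and $v=0$. It follows that $R_j=\bigoplus_kR_{jk}$, where
$R_{jk}=R_j\cap U_{jk}$.

By~\eqref{orth}, $U_{jk}\perp E_l$ for $l\notin\{j,k\}$. Hence the real
spaces $R_{jk}+R_{kj}$, for different pairs $\{j,k\}$, are orthogonal in
the complex inner product. Their sum is $R$, so each is a complex subspace
and a summand. By irreducibility only one is nonzero.
\end{proof}

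A \emph{nullifier system} of $\psi$ is a pure configuration $R$ together
with a real-linear map $Q$ on $R$ that sends each $R_j$ to symmetric
elements of $\mathcal{B}_j$ and satisfies
\begin{equation}\label{null}
\big(Q(v)+iQ(iv)\big)\psi=0,\qquad v\in R .
\end{equation}
These are the nullifier equations of a pure Gaussian state~\cite{MFL11},
with arbitrary observables in place of the quadratures. By~\eqref{null},
the map $v\mapsto Q(v)\psi$ is a morphism.

Choose real bases $\xi_{j\mu}$ of the $R_j$. By nondegeneracy we can write
$Q(v)=\sum_{j,\mu}\omega(v,\xi_{j\mu})y_{j\mu}$, where the $y_{j\mu}$ span
$Q(R_j)$. Then
\begin{equation}\label{null2}
i\big(Q(v)+iQ(iv)\big)=\sum_{j,\mu}\langle v,\xi_{j\mu}\rangle y_{j\mu}.
\end{equation}
Lemma~\ref{ladder} applies with the $\xi_{j\mu}$ as the columns of $K_j$,
and now $M_j-\bar M_j$ is invertible. We obtain:
\begin{itemize}
\item[(L)] The complex span of $Q(R_j)$ is spanned by ladder operators.
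Their ratios differ from $1$ and lie in a finite set depending only on
$R$.
\end{itemize}

\begin{thm}\label{rigid}
Let $(R,Q)$ and $(R',Q')$ be nullifier systems of a unit vector $\psi$,
with $R$ and $R'$ irreducible. Let $c=i[Q(v),Q'(v')]$, where $v\in R_j$
and $v'\in R'_j$.

(a) If $R$ and $R'$ have different supports, then $c=0$.

(b) If they have the same support $T$ and $|T|\ge3$, then $c$ commutes
with $\rho_j$, and with $Q''(R''_j)$ for every nullifier system
$(R'',Q'')$ of $\psi$.
\end{thm}

\begin{proof}
Put $c_{k\mu\nu}=i[y_{k\mu},y'_{k\nu}]$. The commutator of two operators
of the form~\eqref{null2} annihilates $\psi$, and different sites commute.
Therefore
\begin{equation}\label{triple}
\sum_{k,\mu,\nu}\xi_{k\mu}\otimes\xi'_{k\nu}\otimes c_{k\mu\nu}\psi=0 .
\end{equation}
Let $B_k$ be the real span of the vectors $c_{k\mu\nu}\psi\in\h$. These
spaces span a separating configuration $B$.

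(a) If $c\ne0$, Lemma~\ref{relation} gives a nonzero, hence injective,
morphism $R\to R'\otimes B$. It maps $R_k$ into $R'_k\otimes B_k$, so the
support of $R$ is contained in that of $R'$. By symmetry the supports are
equal.

(b) Lemma~\ref{relation} also gives a morphism $\phi:R\otimes R'\to B$
with pure range. If $\phi\ne0$, project the third factor of~\eqref{triple}
onto an irreducible summand of $\ran\phi$. The resulting relation is
nontrivial, contrary to Lemma~\ref{cubic}. Hence $\phi^\dagger=0$. The
formula for $\phi^\dagger$ then shows that $\omega$ vanishes on each
$B_k$. Thus all inner products in $B_0=\sum_kB_k$ are real.

For $b\in B_0$, contracting~\eqref{triple} with $b$ gives a relation in
$R\otimes R'$ with real coefficients, and so a morphism $\phi_b:R\to R'$.
Suppose that $b\perp B_k$ for some $k\in T$. Then $\phi_b$ vanishes on
$R_k\ne0$, so $\phi_b=0$. All the coefficients
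$\langle b,c_{l\mu\nu}\psi\rangle$ then vanish, and $b=0$. We conclude
that $B_k=B_0$ for every $k\in T$.

We may assume $j\in T$. Choose $k,l\in T$ with $j,k,l$ distinct. Since
$B_j=B_k$, there is a symmetric $\tilde c\in\mathcal{A}_k$ with
$(c-\tilde c)\psi=0$. By Lemma~\ref{ladder}(c), $c$ commutes with
$\rho_j$, and $\gamma_t=e^{itc}\otimes e^{-it\tilde c}$ fixes $\psi$.

It suffices to treat irreducible $R''$. If its support is not $T$, the
assertion follows from (a). Otherwise consider the nullifier system
$Q''-\gamma_tQ''\gamma_t^{-1}$ on $R''$. It vanishes on $R''_l\ne0$. Its
associated morphism is thus not injective, and so is zero. Hence $e^{itc}$
commutes with $Q''(R''_j)$ for all $t$, and so does $c$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}(i)}

\emph{Step 1: decomposition of the channels.}
By passing to real linear combinations of the $x_{j\mu}$, we may assume
that the columns $\xi_{j\mu}$ of each $K_j$ are $\mathbb{R}$-independent.
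Subtract from each $x_{j\mu}$ its mean in $\psi$. Equation~\eqref{ME} is
unchanged if a suitable real combination of the $x_{j\mu}$ is added to
$H_j$.

Testing stationarity against vectors orthogonal to $\psi$ shows that
$\psi$ is an eigenvector of every $L^\alpha$. Thus $L\psi=0$, and then
$H\psi=0$ after subtracting a constant. These are the dark-state
conditions of~\cite{KBD08}. By Lemma~\ref{ladder}(c), $H$ is a symmetry
generator. By Lemma~\ref{ladder}(b), each ladder component $a$ of a
compression $y_{j\mu}$ is a combination of entries of $L_j$, and so is
$a^*$. Regularity gives $a^*a\psi\in\h$. Hence
$y_{j\mu}\in\mathcal{B}_j$.

By~\eqref{NS}, the spaces $A_j=K_j\mathbb{R}^{r_j}$ make $\mathbb{C}^m$ a
configuration. The equation $L\psi=0$ reads
$\sum\xi_{j\mu}\otimes y_{j\mu}\psi=0$. Put
$Q(v)=\sum\omega(v,\xi_{j\mu})y_{j\mu}$. The morphism of
Lemma~\ref{relation} is $\phi(v)=Q(v)\psi$, and on $\bigotimes_j\D_j$ we
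have
\[
v^\dagger L=i\big(Q(v)+iQ(iv)\big).
\]
Thus $Q$ restricts to a nullifier system on $R=\ran\phi^\dagger$.

If $v\in A_j\cap R^\perp$, then $Q(v)$ acts at site $j$ and annihilates
$\psi$. So $Q(v)=0$, and $v^\dagger L=-Q(iv)$ is a symmetry generator. If
$v$ is orthogonal to all $A_j$, then $v^\dagger L=0$. Since $R$ is a
summand, these two kinds of vectors span $R^\perp$. Hence $v^\dagger L$ is
a complex combination of symmetry generators for every $v\in R^\perp$.

Decompose $R$ into irreducible summands. Let $\mathcal{N}$ consist of the
restrictions of $Q$ to these summands and all their conjugates under
$\Gamma$. These are nullifier systems, and one finite set of ratios serves
in (L) for all of them. Let $\C_j$ be the unital $*$-algebra generated by
their observables at site $j$.

\emph{Step 2: a bounded operator on $\supp\rho_j$ that commutes with
$\rho_j$ and $\C_j$ is a scalar.}
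Otherwise there is such an operator $u\ne0$ with $\tr(\rho_ju)=0$. Choose
$s,t$ with $\langle s|u|t\rangle\ne0$, and set
\[
u'=\int_\Gamma\overline{\langle s|\gamma_ju\gamma_j^{-1}|t\rangle}\;
\gamma_ju\gamma_j^{-1}\,d\gamma ,
\]
using Haar measure. Then $\langle s|u'|t\rangle>0$. The scalar weight is a
matrix coefficient of a finite-dimensional representation. Hence the
conjugates of $u'$ span a finite-dimensional space $\mathcal{U}$. Its
elements are bounded, commute with $\rho_j$ and $\C_j$, and have mean
zero. The space $\mathcal{S}=\mathcal{U}\psi$ is therefore nonzero,
finite-dimensional, $\Gamma$-invariant and orthogonal to $\psi$. We show
that it carries a regular steady state.

Let $\chi\in\mathcal{S}$ and fix a site $k$. We can write $\chi=w\psi$
with $w$ bounded and acting on the sites other than $k$. For $k=j$ this
follows from the Schmidt decomposition, since $\mathcal{U}$ commutes with
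$\rho_j$. Consequently $\chi$ is regular, and in the Schmidt basis at site
$k$,
\begin{equation}\label{xchi}
x_{k\mu}\chi=\sum_tx_{k\mu}|t\rangle\otimes\langle t|\chi .
\end{equation}
The same formula holds for $H_k$. By Lemma~\ref{ladder}, the vectors
$L^\alpha\chi$ and $H\chi$ lie in $\bigotimes_k\supp\rho_k$. They may thus
be computed with the compressed operators.

For $v\in R$ we have $v^\dagger L\chi=0$, because $\mathcal{U}$ commutes
with $\C_j$. Symmetry generators preserve $\mathcal{S}$. By Step~1, $H$
and all $L^\alpha$ preserve $\mathcal{S}$, and the projection of
$\sum_\alpha L^{\alpha*}L^\alpha\chi$ onto $\bigotimes_k\supp\rho_k$ lies
in $\mathcal{S}$.

It remains to see that this projection removes nothing. Let
$o\in\ker\rho_k$ and $X_t=\langle o|x_k|t\rangle$. By~\eqref{xchi},
applied to $L^\alpha\chi\in\mathcal{S}$,
\[
\langle o|\sum_\alpha L_k^{\alpha*}L^\alpha\chi
=\sum_t\langle t|\,X_t^\top K_k^\dagger L\chi .
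\]
Lemma~\ref{ladder}(a) gives $K_kX_t=0$. For $l\ne k$,
condition~\eqref{NS} then gives
$X_t^\top K_k^\dagger K_l=(K_kX_t)^\top\bar K_l=0$. So
$X_t^\top K_k^\dagger L$ acts at site $k$ alone. It annihilates $\psi$,
and hence $\chi=w\psi$. The displayed vector is therefore zero.

Thus $F$ and the $L^\alpha$ preserve $\mathcal{S}$. Equation~\eqref{ME}
restricts to a finite-dimensional Lindblad equation on $\mathcal{S}$,
which has a steady state. This contradicts the uniqueness of $\psi$.

\emph{Step 3: the Gaussian factor.}
Let $\mathcal{G}_j$ be the real span of the observables at site $j$ of the
systems in $\mathcal{N}$ supported on at least three sites. For
$y,y'\in\mathcal{G}_j$, Theorem~\ref{rigid} shows that $i[y,y']$ commutes
with $\rho_j$ and $\C_j$. It is diagonalizable on $\D_j$, and Step~2
applies to its eigenprojections. So it is a scalar.

By (L), the complex span of $\mathcal{G}_j$ is spanned by ladder operators
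with finitely many ratios, all different from $1$. A scalar has ratio $1$,
so two of these operators commute unless their ratios are reciprocal. If
$a$ and $b$ have the same ratio $\lambda>1$, taking the mean in $\psi$
gives
\[
[a,b^*]=(\lambda-1)\langle b\psi,a\psi\rangle .
\]
This form is positive definite. Orthonormalizing, we obtain ladder
operators $a_\mu$ of ratios $\lambda_\mu>1$ with
\[
[a_\mu,a_\nu]=0,\qquad[a_\mu,a_\nu^*]=\delta_{\mu\nu}.
\]
Let $g$ be a unit eigenvector for the largest eigenvalue of $\rho_j$. Then
$a_\mu g=0$, so the vectors $a_\mu^*g$ are orthonormal. They lie in a
fixed finite sum of eigenspaces. Hence $\mathcal{G}_j$ has finite
dimension $2d_j$.

Let $\D'_j$ be the joint kernel of the $a_\mu$ in $\D_j$. By the
commutation relations, the space generated from $\D'_j$ by the $a_\mu^*$
is the tensor product of $\D'_j$ with the finite-particle Fock space of
$d_j$ modes. This space is spanned by eigenvectors of $\rho_j$. Its
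orthogonal complement in $\D_j$ is invariant under the $a_\mu$. If the
complement were nonzero, an eigenvector in it with largest eigenvalue
would belong to $\D'_j$, a contradiction. Thus
\[
\supp\rho_j=L^2(\mathbb{R}^{d_j})\otimes\overline{\D'_j},\qquad
\rho_j=\prod_\mu\lambda_\mu^{-a_\mu^*a_\mu}\otimes\rho_j|_{\D'_j},
\]
and $\mathcal{G}_j$ is the space of quadratures of the first factor.

The space $W=\sum_j\mathcal{G}_j\psi$ is complex by~\eqref{null}. It is
thus a pure configuration, of complex dimension $d=\sum_jd_j$. For
$w\in W$ let $Y(w)\in\bigoplus_j\mathcal{G}_j$ be the quadrature with
$Y(w)\psi=w$, and put $b(w)=\frac12(Y(w)+iY(iw))$. Then $b(w)\psi=0$ and
$b(w)^*\psi=w$. Evaluating the scalar commutators in $\psi$ gives
\[
[b(w),b(w')]=0,\qquad[b(w),b(w')^*]=\langle w,w'\rangle .
\]
An orthonormal basis of $W$ therefore gives a full set of $d$ annihilation
operators, linear in the quadratures. Their joint kernel in
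$L^2(\mathbb{R}^d)$ is spanned by a pure Gaussian state $\psi_G$. Hence
$\psi=\psi_G\otimes\psi'$.

\emph{Step 4: the remaining local spaces.}
Let $\C_{jk}$ be the unital $*$-algebra generated at site $j$ by the
systems in $\mathcal{N}$ with support $\{j,k\}$. By
Theorem~\ref{rigid}(a), the algebras for different $k$ commute with each
other and with $\mathcal{G}_j$. They thus act on the factor $\D'_j$. From
now on we replace $\psi$ by $\psi'$ and $\D_j$ by $\D'_j$. By Step~2, no
nontrivial subspace of $\D_j$ spanned by eigenvectors of $\rho_j$ is
invariant under all the $\C_{jk}$.

Let $\mathcal{T}_j$ be the top eigenspace of $\rho_j$, and let $\C^1_{jk}$
be the part of $\C_{jk}$ of ratio $1$. Consider a product $\prod_ka_k$ of
ladder operators $a_k\in\C_{jk}$. If one factor has ratio greater than
$1$, the product annihilates $\mathcal{T}_j$, since the factors commute.
If no ratio exceeds $1$ and one is smaller, it maps $\mathcal{T}_j$ into a
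lower eigenspace. So a subspace of $\mathcal{T}_j$ invariant under the
$\C^1_{jk}$ generates an invariant subspace of $\D_j$ with the same top
part. The commuting $*$-algebras $\C^1_{jk}$ therefore act jointly
irreducibly on $\mathcal{T}_j$. It follows that
$\mathcal{T}_j=\bigotimes_k\mathcal{T}_{jk}$, with $\C^1_{jk}$ acting as
the full matrix algebra of $\mathcal{T}_{jk}$.

Choose a unit product vector $g_j\in\mathcal{T}_j$. For $a_k\in\C_{jk}$,
\[
\Big\langle g_j,\prod_ka_k\,g_j\Big\rangle=\prod_k\langle g_j,a_kg_j\rangle .
\]
Indeed, for ladder operators both sides vanish unless all ratios are $1$.
Put $\D_{jk}=\C_{jk}g_j$, with completion $\h_{jk}$. Then
$\bigotimes_ka_kg_j\mapsto\prod_ka_k\,g_j$ is an isometry of
$\bigotimes_k\D_{jk}$ onto $\D_j$. Under it,
$\rho_j=\bigotimes_k\rho_{jk}$, where $\rho_{jk}$ is the normalized
restriction of $\rho_j$ to $\D_{jk}$. This gives~\eqref{spaces}.

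The top eigenspace of $\rho_{jk}$ is $\mathcal{T}_{jk}$, and every nonzero
vector in it is cyclic for $\C_{jk}$. A lower eigenvector has the form
$ag_j$ with $a$ of ratio less than $1$, and $a^*$ does not annihilate it.
Thus $\mathcal{T}_{jk}$ is the joint kernel in $\D_{jk}$ of the elements
of $\C_{jk}$ of ratio greater than $1$.

\emph{Step 5: the two-party factors.}
Take $(R',Q')\in\mathcal{N}$ with support $\{j,k\}$, and consider the pure
configuration $Q'(R')\psi$. Counting dimensions shows that $E_j$ and $E_k$
are the whole space. Then~\eqref{flip} gives $S_k=S_j^\dagger$, and so
$\Delta_k=\Delta_j^{-1}$. Let $a,b$ lie in the complex span of $Q'(R'_j)$,
with $a$ of ratio $\lambda$. Then
\[
\langle b\psi,\Delta_ja\psi\rangle=\langle a^*\psi,b^*\psi\rangle
=\lambda\langle b\psi,a\psi\rangle .
\]
By (L), the $\lambda$-eigenspace of $\Delta_j$ consists exactly of these
vectors $a\psi$. The same holds at site $k$. Taking products, we find that
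every $a\in\C_{jk}$ of ratio $\lambda$ has a partner
$\tilde a\in\C_{kj}$ of ratio $1/\lambda$ with $a\psi=\tilde a\psi$, and
conversely.

For $v\in\D_{jk}$ put $f(v)=\langle v|\psi$. This is a vector in the
product of $\h_{kj}$ with all the remaining factors, and
\[
\tilde af(v)=f(a^*v).
\]
If $\tilde a$ has ratio greater than $1$, so does $a^*$, and
$\tilde af(g_j)=0$. By Step~4, the nonzero vector $f(g_j)$ is supported in
$\mathcal{T}_{kj}$ on the factor $\h_{kj}$. Choose $\tilde a\in\C^1_{kj}$
of rank one on $\mathcal{T}_{kj}$ with $\tilde af(g_j)\ne0$. Then
$g'=a^*g_j$ is a nonzero vector of $\mathcal{T}_{jk}$, and
$f(g')=g''\otimes\chi$ with $g''\in\mathcal{T}_{kj}$. Since $g'$ is
cyclic, $f(\D_{jk})\subset\h_{kj}\otimes\chi$. Hence
$\psi=\psi_{jk}\otimes\chi$. This holds for every pair, which
proves~\eqref{form}.

Finally, $\D_{jk}$ is obtained from $g_j$ by applying generators one at a
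time, and their ratios lie in a finite set. This gives (A2). None of these
ratios is $1$. So if $\rho_{jk}$ has a single eigenvalue, the generators
vanish and $\dim\h_{jk}=1$. This gives (A1). \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{main}(ii)}

We give each factor of~\eqref{form} its own channels. This
preserves~\eqref{NS}, and the factors evolve independently. If the reduced
state of every factor converges to a pure state, the joint state converges
to their product. It is thus enough to treat one factor at a time.

For $\psi_G$ we use the cascade of~\cite{MWPY14}, after removing the mean.
If $\psi_G$ has wave function proportional to
$\exp(\frac i2q^\top(X+iY)q)$, with $X,Y$ real symmetric and $Y>0$, it is
\begin{equation}\label{ma}
L=Y^{-1/2}\big(p-(X+iY)q\big),\qquad H=0 .
\end{equation}
For its coupling matrix $K$, the matrix $\im(K^\dagger K)$ is the standard
symplectic matrix. So~\eqref{NS} holds for any grouping of the modes into
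sites. The operators $L^\alpha/\sqrt2$ are annihilation operators with
vacuum $\psi_G$. The dynamics is pure loss in these modes, and it drives
every state to $\psi_G$.

Now let $\psi=\sum_s\sigma_s|s,s\rangle$, $s=1,2,\dots$, be admissible and
of rank greater than one. Form a graph on the indices as follows. Join the
indices having a common value of $\sigma_s$ by a path. Choose one index
for each value, and join two chosen indices if their ratio is in
$\Lambda$. The graph is connected and has bounded degree. Orient its
edges. They can be divided into finitely many matchings, in each of which
all edges $(s,t)$ have the same ratio $\kappa=\sigma_t/\sigma_s$.

For each matching put $a=\sum_{(s,t)}|s\rangle\langle t|$, and use two
channels of the type in~\cite{KC04}:
\begin{equation}\label{pair}
a\otimes I-\kappa I\otimes a^*,\qquad I\otimes a-\kappa a^*\otimes I .
\end{equation}
With the real and imaginary parts of $a$ as observables, we have
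$K_1^\dagger K_2=\mathrm{diag}(-2\kappa,2\kappa)$. Add one channel with
coupling $Z=z\otimes I-I\otimes z$, where
$z=\sum_s2^{-s}|s\rangle\langle s|$. All couplings are bounded,
and~\eqref{NS} holds.

The kernel of $Z$ consists of the diagonal vectors
$\chi=\sum_s\chi_s|s,s\rangle$. Its other eigenspaces are the lines
through $|s,t\rangle$, $s\ne t$. For an edge $\{s,t\}$, let $L_{st}$ be
the operator in~\eqref{pair} whose first-site part sends $|s\rangle$ to a
nonzero multiple of $|t\rangle$. Up to nonzero factors,
\begin{align}
\langle t,s|L_{st}\chi&\propto\chi_s/\sigma_s-\chi_t/\sigma_t,\label{m1}\\
L_{st}|s,t\rangle&\propto\sigma_t|t,t\rangle-\sigma_s|s,s\rangle .\label{m2}
\end{align}
All couplings annihilate $\psi$. By~\eqref{m1} and connectedness, their
joint kernel is $\mathbb{C}\psi$.

We claim that no nonzero closed subspace $\mathcal{S}\perp\psi$ is
invariant under all couplings. Such a subspace is invariant under the
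eigenprojections of $Z$. By~\eqref{m1} it contains some $|s,t\rangle$ with
$s\ne t$. If $r\ne t$ is a neighbour of $s$, applying $L_{sr}$ and
projecting gives $|r,t\rangle\in\mathcal{S}$. Moving along a shortest
path, we may assume that $\{s,t\}$ is an edge. Then~\eqref{m2} and
$\mathcal{S}\perp\psi$ give $\sigma_s=\sigma_t$ and
$|t,t\rangle-|s,s\rangle\in\mathcal{S}$. Applying~\eqref{m1} to this
vector lets us repeat the argument on every adjacent edge. So all
$\sigma_s$ are equal, contrary to (A1).

Let $\rho$ be any stationary state. Its support is invariant under the
couplings, and $\sum_\alpha\langle\psi,L^\alpha\rho L^{\alpha*}\psi\rangle=0$.
The closed span of the spaces $L^\alpha\supp\rho$ is therefore invariant
and orthogonal to $\psi$. By the claim it is zero, so
$\rho=|\psi\rangle\langle\psi|$.

It remains to prove convergence. By~\eqref{NS}, each reduced state evolves
under its own semigroup, which fixes the faithful state $\rho_j$. A bound
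by $C\rho_j$ is preserved in time, and the states obeying such a bound for
some $C$ are dense. Hence, for any initial state and any $\varepsilon>0$,
some finite-dimensional subspace carries probability at least
$1-\varepsilon$ at all times. The time averages of the joint state thus
have a trace-norm limit point. It is stationary, so it equals
$|\psi\rangle\langle\psi|$. The fidelity $\langle\psi,\rho(t)\psi\rangle$
is nondecreasing by~\eqref{ME}, and therefore tends to $1$.
\hfill$\blacksquare$

\begin{rmk}
Theorem~\ref{main} also covers separate systems that are each driven by
their own beams, when finitely many beams are in a joint Gaussian
white-noise state, such as broadband multimode squeezed light. The
coefficient matrix of that dissipator is positive semidefinite. Its blocks
between different sites are real, because different beams commute.
Factoring it as $K^\dagger K$ gives a cascade satisfying~\eqref{NS}. Hence
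no such light source has a GHZ or W state of three or more qubits as the
unique steady state.
\end{rmk}

\section{Illustrative Example}

We keep the coupling matrices of~\cite{MWPY14} and replace the oscillators
by finite-level systems.

For a two-mode squeezed state, the couplings~\eqref{ma} are proportional
to~\eqref{pair}, with $a$ the annihilation operator and $0<\kappa<1$.
Replacing $a$ by the qubit operator $|0\rangle\langle1|$ gives the scheme
of~\cite{KC04}. Its steady state is proportional to
$|00\rangle+\kappa|11\rangle$, so it remains pure and entangled.

Now take $Y=I$, and let $X$ be the adjacency matrix of a connected graph
on $n\ge3$ sites. The couplings are
\[
L^j=p_j-iq_j-\sum_kX_{jk}q_k ,
\]
and for oscillators they generate a Gaussian cluster state. The associated
configuration is $R=\mathbb{C}^n$, where $R_j$ is the real span of the
$j$th columns of $I$ and $X+iI$. It is pure. Each $R_j$ is a symplectic
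plane, so a summand either contains it or is orthogonal to it.
Neighbouring planes are not orthogonal, so $R$ is irreducible.

Let $q_j,p_j$ be arbitrary Hermitian matrices, and suppose $L\psi=0$. Each
$K_j$ has full column rank, so $q_j$ and $p_j$ preserve $\supp\rho_j$ by
Lemma~\ref{ladder}(a). By Theorem~\ref{rigid}(b), on that support
$i[q_j,p_j]$ commutes with $q_j$ and $p_j$. It then has trace zero on each
of its eigenspaces, so it vanishes. The morphism $v\mapsto Q(v)\psi$ is a
multiple of an isometry, and $\omega$ vanishes on the image of $R_j$. The
multiple must be zero. Hence
\[
q_j\psi=p_j\psi=0\qquad\text{for all }j .
\]
The substitution that succeeds for two sites thus leaves only dark states
that do not interact with the fields at all.

\begin{rmk}
Both uniqueness and~\eqref{NS} are needed in Theorem~\ref{main}. The GHZ
state is a non-unique steady state for the non-signalling couplings
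$\sigma^z_j-\sigma^z_{j+1}$. Without~\eqref{NS}, four qubits can have a
unique pure steady state with genuine four-party
entanglement~\cite{SRZ12,AZMR23}. Corollary~\ref{finite} shows that the
influence of one qubit on another in those schemes cannot be removed.
\end{rmk}

\section{CONCLUSIONS}

We have classified the regular pure states generated by non-signalling
cascades with finitely many vacuum channels and no scattering. Up to local
isometries, they are the products of a pure Gaussian state and admissible
two-party states. In this class of networks, entanglement that cannot be
split into pairs is therefore Gaussian, and the linear construction
of~\cite{MWPY14} already produces all of it. The result concerns exact
preparation. It gives no bound on the fidelity with which a mixed steady
state can approach a state such as W. A quantitative form of
Theorem~\ref{rigid} would be a first step towards such a bound.

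\end{document}
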